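# Budgeted Allocations with Nearly Equal Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider offline budgeted allocation when every bid is at most $\epsilon$ times the bidder's budget, and each bidder's nonzero bids are within a factor $\lambda$ of one another. We show that unless P = NP, the best polynomial-time approximation ratio is $1+\Theta(\min\{\epsilon,\lambda-1\})$. As $\epsilon\to0$, the hidden coefficient is at most $1/4$; under the Unique Games Conjecture it is at least $(\sqrt2-1)/4$, even with two prices and equal budgets. We also obtain an asymptotically tight NP-hardness result for a family of instances in which all budgets can be met exactly and the budget fixes the number of keywords per bidder.

## 1 Introduction

Srinivasan [17] gave a $4/3$-approximation for offline budgeted allocation, and identified two assumptions under which his rounding does better. One is that bids are small compared to budgets; the other is that the bids of any one bidder are similar. We determine, up to a constant factor in the loss, how much a polynomial-time algorithm can gain from these assumptions, separately or together.

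In this problem, bidder $i$ has a budget $B_i$ and bids $b_{i,j}$ on keyword $j$. An allocation gives each keyword to at most one bidder. The *load* $L_i$ is the sum of $i$'s bids on the keywords it receives, and we wish to maximize the revenue $\sum_i\min\{B_i,L_i\}$. Approximation ratios are written as numbers that are at least 1.

For $\epsilon\in(0,1]$ and $\lambda\ge1$, an instance is *$(\epsilon,\lambda)$-bounded* if $b_{i,j}\le\epsilon B_i$ always, and $b_{i,j}\le\lambda b_{i,j'}$ whenever $b_{i,j'}\neq0$. We write
$$\theta=\min\{\epsilon,\lambda-1\}.$$
An instance is *uniform* if all nonzero bids on a keyword equal a common price. It is *exact* if some allocation has $L_i=B_i$ for all $i$.

**Known results.** The algorithm of [17] has ratio $4/(4-\epsilon)$. For $\lambda=1$ its guarantee is $(\sqrt2+1)/2\approx1.207$, and a ratio below $4/3$ is announced for all $\lambda<2$. (The case $\lambda=1$ can in fact be solved optimally by minimum-cost flow, since each payment is then a concave function of a count.) Chakrabarty & Goel [3] independently obtained $4/3$ and $4/(4-\epsilon)$. Kalaitzis [7], building on [8], lowered $4/3$ by a small constant.

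Azar, Birnbaum, Karlin, Mathieu & Thach Nguyen [1] proved APX-hardness. Chakrabarty & Goel [3] showed that it is NP-hard to beat $16/15$, or $16/(16-\epsilon)$ for small bids. Viswanathan [18] raised $16/15$ to $243/227$, a relative loss of about $0.066$, under Khot's Unique Games Conjecture (UGC) [9]. The reductions of [3, 18] set one large keyword against many smaller ones, and do not apply when $\lambda$ is near 1. We know of no earlier lower bound in terms of $\lambda-1$. A proof of the UGC has recently been announced [13]; we keep it as an explicit hypothesis where we use it.

**Our results.** Our main result is that, under the UGC, a ratio of
$$1+\Big(\frac{\sqrt2-1}{4}-o(1)\Big)\theta\approx1+0.1036\,\theta$$
is NP-hard to achieve as $\theta\to0$. The instances are uniform, with two prices and equal budgets. In particular, this raises the coefficient $1/16$ of [3] for small bids, using bids that are almost identical.

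Section 3 contains three further results, none of which uses the UGC.

- **(a)** For an absolute constant $c>0$, every $\epsilon$ and every $\lambda>1$, a ratio of $1+c\theta$ is NP-hard.
- **(b)** A ratio of $1+\frac{\lambda-1}{4}\big(1+\frac1{\lfloor1/\epsilon\rfloor}\big)\le\frac{1+\lambda}2$ is achievable. With (a) and [17], this shows that the optimal ratio is $1+\Theta(\theta)$ unless P = NP. So the two assumptions do not compound: up to a constant factor, only the stronger one matters.
- **(c)** Consider exact uniform instances with prices in $[1,1+\delta]$ and common budget $k(1+\delta/2)$, where $k$ is an integer and $\delta\le1/k$. A loss of $\delta/4$ per bidder is achievable, and the constant $1/4$ is optimal as $k\to\infty$ unless P = NP.

We do not determine the coefficient of $\theta$. For small bids it lies between $(\sqrt2-1)/4$ (under the UGC) and $1/4$.

## 2 The reduction and analysis

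**Notation.** All our reductions produce uniform instances whose prices and budgets have the same total. A bidder *wants* a keyword if it bids the price on it. We may assume that every keyword goes to a bidder who wants it, since this never lowers the revenue. The *deficit*, which is the total budget minus the revenue, is then
$$\Delta=\tfrac12\sum_i|L_i-B_i|. \tag{1}$$

In this section and in Section 3.1, all budgets are $B=k(k+1)$, and each keyword is either *dear* (price $k+1$) or *cheap* (price $k$). Suppose a bidder receives $kg$ dear and $(k+1)h$ cheap keywords. Its load is $L=B(g+h)$, and $L-B\equiv kg\pmod k$. Hence
$$|L-B|\ge k\cdot\operatorname{dist}(g,\mathbb Z). \tag{2}$$
So a bidder that mixes the two kinds adds to the deficit, and our aim is to force such mixing.

As in [18], bidders will be points of long codes. The dear keywords implement the Max-Cut test of Khot, Kindler, Mossel & O'Donnell [10]. Majority functions do well in that test, and the cheap keywords serve to exclude them. They use a contrast familiar from vertex isoperimetry [6]: every point of the cube is adjacent to a given coordinate cut, while few points are adjacent to the majority cut.

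We use the UGC in its equivalent left-regular form [11]. For every $\zeta>0$ there is an $R$ such that the following is NP-hard. Given a left-regular bipartite graph with a permutation constraint over $[R]$ on each edge, decide whether some labeling satisfies a $1-\zeta$ fraction of the edges (YES), or none satisfies more than a $\zeta$ fraction (NO).

Let $X$ be the left side. Choose a random edge $(u,w)$ and then an independent random edge $(v,w)$ at $w$. Let $\pi$ be the composed permutation, which carries labels of $u$ to labels of $v$. Then $u$ is uniform on $X$, and $(u,v,\pi)$ has the same distribution as $(v,u,\pi^{-1})$. In the YES case, some $A:X\to[R]$ has $\pi(A(u))=A(v)$ with probability at least $1-2\zeta$. In the NO case,
$$\Pr[\pi(A(u))=A'(v)]\le\zeta\quad\text{for all }A,A':X\to[R], \tag{3}$$
since we can label each $w$ by transporting $A'$ from a random neighbor.

### 2.1 The construction

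Fix a small rational $\beta>0$, and set
$$T=\lceil1/\beta^2\rceil,\qquad \ell=2^{T+1},\qquad \rho=1-\beta/\ell.$$
We take $\zeta\le\beta/(4\ell)$ sufficiently small, and $k$ odd and sufficiently large, both in terms of $\beta$ alone.

Let $\Omega=\{0,1\}\times X\times\{\pm1\}^R$ and $n=|\Omega|$; we may assume $n\ge1/\beta$. For $\omega=(c,u,\xi)$, let $\bar\omega=(1-c,u,-\xi)$, and let $\omega^a$ be $\omega$ with $\xi_a$ negated.

Define a random walk on $\Omega$ as follows. From $(c,u,\xi)$, sample $(v,\pi)$ given $u$. Move to $(c,v,\xi')$, where independently for each $a$, the bit $\xi'_{\pi(a)}$ equals $\xi_a$ with probability $(1+\rho)/2$. The transition matrix $Q$ is symmetric, and commutes with the map $\omega\mapsto\bar\omega$.

Let $\omega_0,\dots,\omega_\ell$ be this walk from a uniform start. Let $G$ be the graph on $\Omega$ whose edge weights are $n/2$ times the distribution of $\{\omega_0,\bar\omega_\ell\}$. It has no loops, and every vertex has weighted degree 1. By Batson, Spielman & Srivastava [2], we can compute in deterministic polynomial time a weighted graph $H$ on $\Omega$ with $O(n/\beta^2)$ edges, in which every cut has between $1-\beta$ and 1 times its weight in $G$.

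There is one bidder for each $\omega\in\Omega$. There are also $s=\lceil2\beta n\rceil$ *spare* bidders, who want precisely the dear keywords. The keywords are as follows.

**(K1)** An edge of $H$ of weight $w$ yields $\lfloor kw\rfloor$ dear keywords, wanted by its two ends (and by the spare bidders).

**(K2)** Each $\omega\in\Omega$ yields $(k+1)/2$ cheap keywords, wanted by $\omega,\omega^1,\dots,\omega^R$.

**(K3)** Further dear keywords, wanted by everyone, bring the number of dear keywords to $k(n/2+s)$.

The prices sum to $B(n+s)$, as required. Each $\omega$ wants at most $k$ keywords of type (K1). As $k$ is large, the floors in (K1) lose at most $\beta kn/2$ in total, so the number of (K1) keywords lies between $(1-2\beta)kn/2$ and $kn/2$. Hence there are at most $\beta kn+ks\le4\beta kn$ keywords of type (K3).

### 2.2 Analysis

**Case I: a YES instance.** Let $S=\{(c,u,\xi):\xi_{A(u)}=1\}$, so that $|S|=n/2$. One step of the walk changes membership in $S$ with probability at most $2\zeta+(1-\rho)/2\le\beta/\ell$. The map $\omega\mapsto\bar\omega$ always changes it. So $S$ cuts weight at least $(1-\beta)n/2$ in $G$, and at least $(1-3\beta)kn/2$ keywords of type (K1) lie on cut edges.

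Give each of these keywords to its end in $S$. At most $3\beta kn/2\le ks$ keywords of type (K1) remain; give them to the spare bidders, at most $k$ to each. The (K3) keywords now bring every spare bidder and every member of $S$ to exactly $k$ dear keywords.

Finally, give each $\omega=(c,u,\xi)\notin S$ the $k+1$ cheap keywords yielded by $\omega$ and by $\omega^{A(u)}$. All loads equal $B$, so the instance is exact.

**Case II: a NO instance.** Fix an allocation. We will show that
$$\Delta\ge(\sqrt2-1-40\beta)\,kn/4, \tag{4}$$
and may therefore assume $\Delta\le kn/8$.

Let $\omega$ receive $kg(\omega)$ dear and $(k+1)h(\omega)$ cheap keywords, and put $z=2g-1$. Expectations of functions on $\Omega$ refer to the uniform distribution. We have $\mathbf E[h]=1/2$, and (1) gives $\mathbf E|g+h-1|\le1/(4(k+1))\le\beta$. Thus
$$\mathbf E|z-(1-2h)|\le2\beta\qquad\text{and}\qquad \mathbf E[z]\ge-2\beta. \tag{5}$$
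Since $\operatorname{dist}(g,\mathbb Z)\ge(1-|z|)/2$, (1) and (2) give $\Delta\ge(1-\mathbf E|z|)\,kn/4$. So it suffices to prove
$$\mathbf E|z|\le2-\sqrt2+40\beta. \tag{6}$$

Let $\sigma:\Omega\to\{\pm1\}$ be the sign of $z$, with ties broken arbitrarily. For even $t$, the numbers $a_t=\mathbf E[\sigma\cdot Q^t\sigma]$ lie in $[0,1]$ and are non-increasing, since $Q$ is symmetric and stochastic. By telescoping, some $j\in\{2,4,8,\dots,2^T\}$ has $a_{2j}-a_{4j}\le1/T$. Fix this $j$ and let $m=Q^j\sigma$. Then $|m|\le1$ and
$$\mathbf E\big[(m(\omega_0)-m(\omega_j))^2\big]=2(a_{2j}-a_{3j})\le2\beta^2. \tag{7}$$

Put $\kappa=1/\sqrt2$ and $\phi=\sigma-\kappa m$, so that
$$\mathbf E|z|=\mathbf E[z\phi]+\kappa\,\mathbf E[zm]. \tag{8}$$
We bound the second term using the cheap keywords, and the first using the dear ones.

*The cheap keywords.* We first show that
$$\mathbf E_\omega\max_a|m(\omega)-m(\omega^a)|\le\beta. \tag{9}$$
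Write $m=Qf$ with $|f|\le1$. Fix $c$, and let $f_u$ and $m_u$ be the restrictions of $f$ and $m$ to the cube of $(c,u)$. On this cube, let $N_\rho$ be the noise operator, and let $D_aF(\xi)=(F(\xi)-F(\xi^a))/2$. Define
$$I_v(a)=\|N_{\sqrt\rho}D_af_v\|_2^2=\sum_{S\ni a}\rho^{|S|}\hat f_v(S)^2,\qquad J_u(a)=\mathbf E_{v,\pi\mid u}\,I_v(\pi(a)).$$
With $C=1/(1-\rho)$, we have $\sum_aI_v(a)\le\max_d d\rho^d\le C$, and hence also $\sum_aJ_u(a)\le C$.

Let $A(u)$ maximize $J_u$. Choose $A'(v)$ at random, so that it equals $a$ with probability at least $I_v(a)/C$. Then (3) yields $\mathbf E_u\max_aJ_u(a)\le C\zeta$.

Let $p=1+1/\rho\in(2,4)$. The hypercontractive inequality (see [12]) states that $\|N_{\sqrt\rho}F\|_p\le\|F\|_2$ for all $F$. Therefore
$$\|D_am_u\|_p\le\mathbf E_{v,\pi\mid u}\|N_\rho D_{\pi(a)}f_v\|_p\le J_u(a)^{1/2}.$$
Bounding a maximum by a sum and using Jensen's inequality,
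$$\mathbf E_{u,\xi}\max_a|D_am_u(\xi)|^p\le\mathbf E_u\sum_aJ_u(a)^{p/2}\le C\,(C\zeta)^{p/2-1}.$$
As $C$ and $p$ depend only on $\beta$, this is at most $(\beta/2)^p$ for small $\zeta$. This proves (9).

Now $2\mathbf E[hm]$ is the average, over the cheap keywords, of the value of $m$ at the recipient. By (K2) and (9), it is at least $\mathbf E[m]-\beta$. So (5) gives
$$\mathbf E[zm]\le\mathbf E[(1-2h)m]+2\beta\le3\beta. \tag{10}$$

*The dear keywords.* The weight of the edges meeting a vertex set is half the sum of its cut and the singleton cuts of its members. So this weight is no larger in $H$ than in $G$.

Let $\psi=\phi+2$, which takes values in $[0,4]$. Integrating the last observation over the level sets of $\psi$, and adding the (K3) keywords, we get
$$kn\,\mathbf E[g\psi]\le\frac{kn}2\,\mathbf E\max\{\psi(\omega_0),\psi(\bar\omega_\ell)\}+16\beta kn.$$
Both $\omega_0$ and $\bar\omega_\ell$ are uniform, so the expected maximum equals $\mathbf E[\psi]+\frac12\mathbf E|\phi(\omega_0)-\phi(\bar\omega_\ell)|$. Using $\mathbf E[z]\ge-2\beta$, we obtain
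$$\mathbf E[z\phi]\le\tfrac12\,\mathbf E|\phi(\omega_0)-\phi(\bar\omega_\ell)|+36\beta. \tag{11}$$

Let $\mu=m(\omega_j)$ and $\mu'=m(\bar\omega_{\ell-j})$. By (7), both $\mathbf E|m(\omega_0)-\mu|$ and $\mathbf E|m(\bar\omega_\ell)-\mu'|$ are at most $\sqrt2\beta$. Hence
$$\tfrac12\,\mathbf E|\phi(\omega_0)-\phi(\bar\omega_\ell)|\le\mathbf E[Z]+\beta,\quad\text{where }Z=\tfrac12\big|\sigma(\omega_0)-\sigma(\bar\omega_\ell)-\kappa(\mu-\mu')\big|. \tag{12}$$

Condition on $\omega_j$ and $\omega_{\ell-j}$. As $2j\le\ell$ and the walk is reversible, $\sigma(\omega_0)$ and $\sigma(\bar\omega_\ell)$ are now independent signs with means $\mu$ and $\mu'$. By symmetry, assume $t=(\mu-\mu')/2\in[0,1]$, and let
$$q=(1+\mu)(1-\mu')/4\le(1+t)^2/4.$$
Then $Z$ equals $1-\kappa t$ with probability $q$, equals $1+\kappa t$ with probability $q-t$, and equals $\kappa t$ otherwise. Its conditional mean is
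$$\begin{aligned}2q(1-\kappa t)-(1-\kappa)t&\le\tfrac12(1+t)^2(1-\kappa t)-(1-\kappa)t\\&=2-\sqrt2-\tfrac\kappa2\,(t-\sqrt2+1)^2(t+\sqrt2)\\&\le2-\sqrt2.\end{aligned}$$
Together with (8) and (10)–(12), this proves (6), and hence (4).

The total budget is at most $(1+3\beta)nk(k+1)$. So in Case II, every allocation loses at least a fraction
$$\frac{\sqrt2-1-40\beta}{4(1+3\beta)(k+1)}$$
of it. The instance is $(1/k,1+1/k)$-bounded. Taking $k$ to be the least odd integer with $k\ge1/\theta$, we have proved the following.

**Theorem 1.** *Assume the UGC. For every $\eta>0$ there is a $\theta_0>0$ such that the following holds whenever $0<\theta=\min\{\epsilon,\lambda-1\}\le\theta_0$. Given a uniform $(\epsilon,\lambda)$-bounded instance with two prices and equal budgets, it is NP-hard to distinguish the case where it is exact from the case where every allocation has revenue at most*
$$\Big(1-\Big(\frac{\sqrt2-1}4-\eta\Big)\theta\Big)\sum_iB_i.$$

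## 3 Extensions

### 3.1 The case of arbitrary $\epsilon$ and $\lambda$

With a smaller constant, inequality (2) gives hardness for all parameter values and without the UGC.

Petrank [14] showed that there are constants $\gamma>0$ and $D$ for which the following is NP-hard. We are given a 3-dimensional matching instance with $q$ elements in each of its three parts, each element lying in between 1 and $D$ triples. We must decide whether there are $q$ disjoint triples or at most $(1-\gamma)q$.

Let there be $n$ triples, so that $q\le n\le Dq$, and let $k=3\lceil1/\theta\rceil$. Each triple is a bidder. Each element yields $k/3$ dear keywords, wanted by the triples that contain it. There are also $(k+1)(n-q)$ cheap keywords, wanted by everyone. If there are $q$ disjoint triples, they take all the dear keywords, and the instance is exact.

Otherwise, fix an allocation, and let triple $i$ receive $kg_i$ dear keywords. Then $g_i\le1$ and $\sum_ig_i=q$. A triple with $g_i>5/6$ holds more than half the keywords of each of its elements, so such triples are disjoint. The other triples therefore have $\sum g_i\ge\gamma q$, and each of them has $\operatorname{dist}(g_i,\mathbb Z)\ge g_i/5$.

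By (1) and (2), $\Delta\ge k\gamma q/10$. Since $k+1\le7/\theta$, this is at least a $\gamma\theta/(70D)$ fraction of the total budget.

**Theorem 2.** *There is a constant $c>0$ such that for all $\epsilon\in(0,1]$ and $\lambda>1$, it is NP-hard to approximate $(\epsilon,\lambda)$-bounded instances to within $1+c\min\{\epsilon,\lambda-1\}$.*

### 3.2 An algorithm of matching order

We strengthen the natural LP so that it takes account of how many keywords a bidder receives. It has variables $x_{i,j}\ge0$ for the nonzero bids, with $\sum_ix_{i,j}\le1$.

When discussing one bidder, we measure money in units of its smallest nonzero bid. Let its largest bid be $1+\delta\le\lambda$ and its budget be $B$. Define its *count* $N=\sum_jx_{i,j}$ and its *excess* $W=\sum_j(b_{i,j}-1)x_{i,j}$.

Let $F_1$ and $F_2$ interpolate linearly between the values of $\min\{B,N\}$ and $\min\{B,(1+\delta)N\}$, respectively, at the integers. The LP maximizes the total payment, where the bidder's payment $r$ satisfies
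$$r\le F_1(N)+W\qquad\text{and}\qquad r\le F_2(N). \tag{13}$$
Both functions are concave, so this is an LP of polynomial size. Both bounds hold for the payment $\min\{B,N+W\}$ of an integral allocation, so it is a relaxation.

We round by the method of Shmoys & Tardos [16], which was applied to budgeted allocation in [8]. Sort each bidder's fractional keywords by decreasing bid, and cut them into slots of mass 1, the last possibly partial. This gives a fractional matching between slots and keywords. Write it as a convex combination of polynomially many matchings, and sample one.

Let $t=\lfloor N\rfloor$. The resulting count $N'$ and excess $W'$ have two properties.

**(S1)** $\mathbf E[N']=N$, $\mathbf E[W']=W$, and $N'\in\{t,t+1\}$.

**(S2)** $W'$ is confined to an interval of length $\delta$.

For (S2), note that full slots are always matched, and that an empty last slot contributes excess 0. So the contributions of the slots range over subintervals of $[0,\delta]$ with disjoint interiors.

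Let $L'=N'+W'$ and $Y=\min\{B,L'\}$. Put
$$P_1=F_1(N')+W'-Y,\qquad P_2=F_2(N')-Y.$$
By (13) and (S1), $r-\mathbf E[Y]\le\min\{\mathbf E[P_1],\mathbf E[P_2]\}$. There are two kinds of outcome.

- If $L'>B$, then $P_2=0$ and $P_1\le\min\{W',\,L'-B\}$.
- If $L'\le B$, then $P_1=0$ and $P_2\le\min\{\delta N'-W',\,B-L'\}$.

If only one kind occurs, then $r\le\mathbf E[Y]$. Otherwise, let $p=\Pr[L'>B]$. Let $M_1$ be the maximum of $P_1$ over the first kind, and $M_2$ that of $P_2$ over the second. Suppose these are attained at $(N_1,W_1)$ and $(N_2,W_2)$.

If $N_2=t$, then $M_1+M_2\le W_1+\delta t-W_2\le(t+1)\delta$. If $N_2=t+1$, then $M_1+M_2\le(N_1+W_1)-(N_2+W_2)\le\delta$. In either case,
$$r-\mathbf E[Y]\le\min\{pM_1,(1-p)M_2\}\le p(1-p)(M_1+M_2)\le(t+1)\delta/4.$$

Since the second kind occurs, $B\ge t$, and so $Y\ge t$ always. Since the first kind occurs, $(t+1)(1+\delta)>B\ge(1+\delta)/\epsilon$, and so $t\ge\lfloor1/\epsilon\rfloor$. Summing over the bidders and taking the best matching in the combination gives the following.

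**Theorem 3.** *The $(\epsilon,\lambda)$-bounded instances can be approximated in deterministic polynomial time to within*
$$1+\frac{\lambda-1}4\Big(1+\frac1{\lfloor1/\epsilon\rfloor}\Big).$$

The better of this ratio and the $4/(4-\epsilon)$ of [17] is at most $1+\theta/2$, and also at most $1+(1/4+O(\epsilon))\theta$.

For $\epsilon=1$, even the configuration LP, which chooses a distribution over bundles for each bidder, cannot improve the coefficient $1/2$ as $\lambda\to1$. To see this, we reweight an example of [3]. Let $1<\lambda\le2$. Two bidders with budget $\lambda$ bid $\lambda$ on a common keyword. Each also bids 1 on two further keywords, which it shares with a partner of its own whose budget and bids are $\lambda-1$.

The configuration LP collects all the budgets, which total $4\lambda-2$. In an integral allocation, a bidder without the common keyword and its partner together pay at most $\lambda$. So the gap is at least
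$$\frac{4\lambda-2}{3\lambda-1}=1+\frac{\lambda-1}2-O((\lambda-1)^2).$$

### 3.3 The case where the budget fixes the number of keywords

For an integer $k$ and a rational $\delta\in(0,1/k]$, let $\mathcal I(k,\delta)$ consist of the uniform instances with prices in $[1,1+\delta]$ and common budget $B=k(1+\delta/2)$. Let $n$ denote the number of bidders.

Here a load of exactly $B$ requires exactly $k$ keywords. So for an exact instance, an LP finds a fractional allocation with all counts $k$ and all loads $B$. After the rounding of Section 3.2, each load has mean $B$ and lies in an interval of length $\delta$. Its expected shortfall is half its mean absolute deviation, and is thus at most $\delta/4$.

We show that $1/4$ is optimal, by reduction from Label Cover [4, 15]. For each $\zeta>0$ there are constants $d,D,R,R'$ for which the following is NP-hard. The input is a bipartite graph on $(X,Y)$ with left degree $d$ and right degree $D$, and a map $\pi_e:[R]\to[R']$ on each edge. We must decide whether some labeling satisfies all the edges, or none satisfies more than a $\zeta$ fraction. Given $\eta>0$, we take $\zeta=\eta^2$.

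**The construction.** Say that a keyword of price $1+\delta w$ has *grade* $w$. Each bidder will have a *target*, consisting of a count and a total grade. We will choose a large even $\ell$, then a large $K$, and then any $k\ge4M$, where $M=DK$. Let $r=1+d\,2^{R'-1}$.

*Rings.* These adapt the usual variable gadget for 3-dimensional matching [5]. Each $(v,a)\in X\times[R]$ has a ring of $2r$ bidders, each with target $(2K,K)$. Cyclically, bidders $2j-1$ and $2j$ share $K$ keywords of grade 1, while $2j$ and $2j+1$ share $2K$ keywords of grade $1/2$. The odd bidders are *ports*. One port is assigned to $v$. The others are assigned to the pairs $(e,A)$ with $e\ni v$ and $\pi_e(a)\in A\subseteq[R']$, one port to each pair.

*Paths.* Each $y\in Y$ and $A\subseteq[R']$ has a path of $\ell$ bidders, each with target $(M+1,1)$. Bidders $2j-1$ and $2j$ share $M$ *fine* keywords of grade $1/M$, and two *loose* keywords of grades 0 and 1. Bidders $2j$ and $2j+1$ share $M$ keywords of grade 0.

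*Bins.* There are three kinds of bin, all holding keywords of grade 0.

- Bin $v$ has $K$ keywords, wanted by the ports assigned to $v$.
- Bin $(y,A)$ has $M$ keywords, wanted by the first bidder of path $(y,A)$ and by the ports assigned to pairs $(e,A)$ with $e\ni y$.
- A common bin has $(rR-1)K|X|$ keywords, wanted by the even ring bidders and by the last bidder of each path.

Beyond its internal keywords, a ring needs $rK$ more to meet its target counts, and a path needs $M$ more. So the number of keywords equals the sum of the target counts. The total grade likewise equals the sum of the target grades.

Finally, a bidder with target $(n^*,w^*)$ gets $k-n^*$ private keywords, each of grade $(k/2-w^*)/(k-n^*)\in[0,1]$. Its load is then $B$ whenever its other keywords meet its target, and (1) applies. We choose $\ell$ so that the paths contain at least $(1-\eta)n$ of the bidders.

**Case I: a labeling satisfies all edges.** Consider ring $(v,a)$. If $a$ is the label of $v$, each port takes $K$ keywords of grade 1 and $K$ from its bin, and each even bidder takes $2K$ of grade $1/2$. Otherwise the roles of the odd and even bidders are exchanged. This empties bin $v$.

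If the label of $y$ lies in $A$, the ports also empty bin $(y,A)$. The odd bidders of that path then take the fine keywords and the loose keywords of grade 0. Its even bidders each take $M$ keywords of grade 0 and a loose keyword of grade 1. If the label of $y$ is not in $A$, the ports leave the bin untouched, and the roles on the path are exchanged.

All keywords outside the common bin are used, so by counting, the common bin exactly suffices. The instance is exact.

**Case II: no labeling satisfies more than a $\zeta$ fraction.** Fix an allocation. Let $u_i$ and $u_i'$ be bidder $i$'s deviations from its target count and target grade, and let $f_i=|u_i|+|u_i'|$. Then $L_i-B=u_i+\delta u_i'$, and $|u'_i|\le K$ by construction.

If $u_i=0$, then $|L_i-B|=\delta f_i$. If $u_i\ne0$, then $|L_i-B|/\delta\ge k|u_i|-K\ge f_i$. Hence
$$\Delta\ge\frac\delta2\sum_if_i, \tag{14}$$
and we may assume $\sum_if_i\le n/2$.

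Consider a ring. Let $F$ be the sum of its $f_i$, and let $h_j$ be the number of grade-1 keywords of the ring held by its $j$th bidder. Then
$$h_{2j-1}+h_{2j}=K,\qquad h_{2j}+h_{2j+1}=K+u'_{2j}+u'_{2j+1}.$$
Also, bidder $j$ takes exactly $h_j+u_j-2u_j'$ keywords from its bin. So the amounts that any two ports of the ring take from their bins differ by at most $5F$.

Let ring $(v,a)$ take $Kx_{v,a}$ keywords from bin $v$, so that $\sum_ax_{v,a}=1$. For each $y$, define a probability distribution on $[R']$ by
$$q_y(A)=\frac1D\sum_{e=(v,y)}\ \sum_{a:\,\pi_e(a)\in A}x_{v,a}.$$
Labeling each $v$ at random according to $x_{v,\cdot}$, and each $y$ by a mode of $q_y$, shows that $\mathbf E_y\max_bq_y(b)\le\zeta$. For uniformly random $y$ and $A$, therefore,
$$\mathbf E\big[(q_y(A)-\tfrac12)^2\big]=\tfrac14\,\mathbf E_y\sum_bq_y(b)^2\le\frac{\eta^2}4.$$
It follows that
$$\mathbf E\min\{q_y(A),1-q_y(A)\}\ge(1-\eta)/2. \tag{15}$$

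Now consider path $(y,A)$, and write $q=q_y(A)$. Let $E'$ be the sum of $5F$ over the ports that share its bin, where $F$ refers to the port's ring. The first bidder of the path takes $M(1-q)$ keywords from that bin, up to an error of $E'$.

For every bidder $i$ on the path, the fine keywords and the non-loose shared keywords of grade 0 together number $M$, up to an error of $1+f_i$. By induction along the path, each bidder's number of fine keywords is within
$$E_{y,A}=E'+\ell+\sum_{i\in\text{path}}f_i$$
of either $Mq$ or $M(1-q)$. Its other shared keywords have integer grades, and its target grade is an integer. So
$$f_i\ge\min\{q,1-q\}-E_{y,A}/M.$$

Since $\sum_if_i\le n/2$, we have $\sum_{y,A}\ell E_{y,A}=O(n)$, with a constant that does not depend on $K$. Summing over all path bidders and using (15), we get, for large $K$,
$$\sum_if_i\ge(1-\eta)^2n/2-O(n/K)\ge(1/2-2\eta)n.$$
By (14), this gives the following.

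**Theorem 4.** *For exact instances in $\mathcal I(k,\delta)$ with $n$ bidders, an allocation of deficit at most $\delta n/4$ can be found in polynomial time. For every $\eta>0$, every sufficiently large $k$ and every rational $\delta\in(0,1/k]$, it is NP-hard to distinguish the exact instances in $\mathcal I(k,\delta)$ from those in which every allocation has deficit at least $(1/4-\eta)\delta n$.*

Theorems 1 and 4 together show that exact instances are very sensitive to the budget. Take a large odd $k$, and uniform instances with prices in $[1,1+1/k]$. With common budget $k+\frac12$, the best relative loss achievable in polynomial time is $(1/4+o(1))/k^2$, unless P = NP. With common budget $k+1$, the rescaled instances of Section 2 show that a relative loss of $0.103/k$ is NP-hard to achieve under the UGC.
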